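# Chore division on a path: how many pieces make zero disutility tractable?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the division of $m$ indivisible chores placed on a path. It is NP-hard to decide whether the chores can be divided into connected bundles of zero disutility, and Bouveret, Cechlárová and Lesca proposed allowing each agent up to $k$ pieces. Given the promise that a connected zero-disutility allocation exists, we ask how many pieces per agent an efficient algorithm needs in order to keep all disutilities zero.

For every fixed $k$, achieving $k$ pieces is NP-hard even if each chore has zero disutility for at most $k+2$ agents. It takes polynomial time if this number is at most $k+1$. Without such a restriction, $O(\log m/\log\log m)$ pieces can be achieved in polynomial time. For some $\gamma>0$, achieving $\gamma\log m/(\log\log m)^2$ pieces in polynomial time is impossible unless NP has quasi-polynomial algorithms.

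Both lower bounds extend to every constant-factor approximation of proportionality, envy-freeness and equitability, for additive and for maximum-based disutilities. Both algorithms extend to maximum-based proportionality.

## 1 Introduction

Suppose that the information desk of a festival must be staffed without interruption, and that each volunteer marks the hours she does not mind working. Ideally, everybody works at most one shift, within her marked hours. Such a roster can be hard to find even when it exists. The organizer might therefore ask the volunteers to come twice, or ten times. Does this make a roster easier to compute?

Bouveret, Cechlárová and Lesca (2018) model such situations by placing chores on the vertices of a graph and requiring connected bundles. For paths they prove that the existence of an allocation in which everybody has disutility zero is NP-hard to decide. All their hardness results for paths follow from this one reduction, including those for arbitrary multiplicative approximations of fairness. Among their open problems they suggest allowing bundles with at most $k$ pieces.

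Their reduction gives no information for $k=2$. It encodes a truth value by an agent who chooses one of two intervals, and an agent with two pieces can take both. At the other extreme, with no limit on the pieces, each chore can be assigned separately. We locate the transition between these two cases.

**Related work.** Connected division of indivisible goods was introduced by Bouveret et al. (2017), and its parameterized complexity was studied by Deligkas et al. (2021). Madathil (2023) replaces connectivity by distance-based conditions on bundles of goods. Segal-Halevi (2021) bounds the number of pieces per agent for a divisible resource. For chores on a path, Sun and Li (2026) prove that connected allocations that are envy-free up to one chore exist, and Kawase, Roy and Sanpui (2026) show that computing one is PPAD-complete.

Our problem amounts to covering a line by colored intervals while using each color at most $k$ times. For $k=1$ this is the rainbow covering problem, shown to be NP-hard by Arkin et al. (2018). We know of no earlier hardness result that separates one interval per color from two or more. For the corresponding packing problem, Chuzhoy and Naor (2006) use nested intervals to prove a doubly logarithmic lower bound on approximation.

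Our hard instances come from cutting all root–leaf paths of a colored tree with few nodes of each color. When the colors are the levels of the tree, this is essentially the fire containment problem, which has a constant-factor approximation (Adjiashvili, Baggio and Zenklusen, 2017).

Sharp thresholds are known for several promise versions of satisfiability (Austrin, Guruswami and Håstad, 2017; Brandts, Wrochna and Živný, 2021). There a literal may occur in arbitrary clauses, whereas here an interval covers only consecutive chores. From the latter paper we take the strategy of decoding short lists and comparing them along the layers of Dinur et al. (2005). Our algorithms use rounding ideas of Brakensiek and Guruswami (2018) and of Karp et al. (1987).

**Our contribution.** Assume that a connected allocation of zero disutility exists. Let $d$ be the largest number of agents who have disutility zero for the same chore. For every fixed $d\ge3$, we show that the best number of pieces achievable in polynomial time is exactly $d-1$, unless P = NP. The lower bound of Bouveret, Cechlárová and Lesca is the case $d=3$.

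For unrestricted $d$, we show that the answer is $(\log m)^{1-o(1)}$, unless NP has quasi-polynomial algorithms. Here a factor of $\log\log m$ remains between our two bounds.

The lower bounds hold even if the output only has to be proportional, envy-free or equitable up to an arbitrary constant factor. As in the original reduction, the hard instances have more agents than chores. The algorithms also work for maximum-based proportionality with arbitrary disutilities. We do not claim them for additive proportionality, envy-freeness or equitability when no connected allocation of zero disutility exists.

Section 2 gives the definitions, and Section 3 develops the tools common to both reductions. Sections 4 and 5 treat bounded and unbounded $d$, and Section 6 lists open problems. Table 1 summarizes the results.

| | achievable in polynomial time | not achievable in polynomial time |
|---|---|---|
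| fixed $d\ge 3$ | $d-1$ (Theorem 4.1) | $d-2$ (Theorem 4.3)$^a$ |
| arbitrary $d$ | $O(\log m/\log\log m)$ (Theorem 5.2) | $\gamma\log m/(\log\log m)^2$ (Theorem 5.5)$^b$ |

$^a$ Unless P = NP. $^b$ For some $\gamma>0$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(\nu^{O((\log\log\nu)^2)})$, where $\nu$ is the input length.

*Table 1: Pieces per agent in a zero-disutility allocation of a path, given that one piece is possible.*

## 2 Model

We write $[p]=\{1,\dots,p\}$, with $[0]=\emptyset$, and $\log$ is to base 2. The agents are $N=[n]$. The chores are $V=[m]$, arranged on a path in this order.

Agent $i$ has a non-negative rational disutility $u_i(v)$ for each chore $v$. Her disutility for a bundle is the sum of these values in the *additive* case and their maximum in the *maximum-based* case. The empty bundle has disutility 0, and disutilities are normalized so that $u_i(V)=1$.

An *allocation* $\pi$ partitions $V$ into possibly empty bundles $\pi(1),\dots,\pi(n)$. It is *$k$-valid* if every bundle is a union of at most $k$ intervals, and *valid* if it is 1-valid. For $c\ge1$, it is

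- *$c$-proportional* if $u_i(\pi(i))\le c/n$ for all $i$;
- *$c$-envy-free* if $u_i(\pi(i))\le c\,u_i(\pi(j))$ for all $i,j$;
- *$c$-equitable* if $u_i(\pi(i))\le c\,u_j(\pi(j))$ for all $i,j$.

A *zero allocation* has $u_i(\pi(i))=0$ for all $i$, and so satisfies all three criteria with $c=1$. Our lower bounds concern the following problem.

> **Gap-CCD$(k,c)$.** Given an instance on a path, answer *yes* if it has a valid zero allocation. Answer *no* if none of its $k$-valid allocations is $c$-proportional, $c$-envy-free or $c$-equitable. On other instances any answer is allowed.

An algorithm that finds a $k$-valid allocation meeting one of these criteria in every yes-instance solves this problem, since its output can be checked.

It is convenient to work with sets $A_i\subseteq V$ of chores that the agents *accept*. An allocation is *acceptable* if $\pi(i)\subseteq A_i$ for all $i$. The *frequency* is the largest number of agents accepting one chore.

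By default $A_i=\{v:u_i(v)=0\}$, so the acceptable allocations are the zero allocations. Our algorithms work for arbitrary sets. In particular, for $A_i=\{v:u_i(v)\le1/n\}$ the acceptable allocations are exactly the maximum-based proportional ones.

A *run* of agent $i$ is a maximal interval contained in $A_i$. Runs of different agents count as different objects.

**Lemma 2.1.** *An acceptable $k$-valid allocation exists if and only if $V$ can be covered using at most $k$ runs of each agent. Such a cover yields an allocation in polynomial time.*

*Proof.* Every piece of an acceptable bundle lies in a run of its agent. Conversely, reduce a cover to an inclusion-minimal one and order its runs by their left ends. The right ends are then increasing too. Give the agent of each run the part of it that lies beyond the preceding run. ∎

The next lemma isolates the use of dummy agents by Bouveret, Cechlárová and Lesca.

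**Lemma 2.2.** *Let $c\ge1$ and let sets $A_i\ne V$ be given. Add agents who accept nothing until $n>cm$. For either aggregation there are normalized disutilities with $A_i=\{v:u_i(v)=0\}$ under which every $c$-proportional, $c$-envy-free or $c$-equitable allocation is acceptable. In the maximum-based case they are binary.*

*Proof.* Outside $A_i$, let $u_i$ equal 1 in the maximum-based case and $1/|V\setminus A_i|$ in the additive case. Every positive disutility is at least $1/m>c/n$, which settles proportionality. Since $n>m$, some bundle is empty. Comparison with this bundle settles the other two criteria. ∎

Both algorithms use the polytope $\mathcal P$ of non-negative vectors $x$, indexed by the runs, such that
$$\sum_{I\text{ a run of }i}x_I\le1\quad(i\in N),\qquad\qquad\sum_{I\ni v}x_I\ge1\quad(v\in V).$$
By Lemma 2.1, $\mathcal P$ has an integral point if and only if an acceptable valid allocation exists.

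## 3 From trees to paths

An *owned tree* is a rooted tree $T$ in which every node except the root has an *owner*, and no node has the same owner as one of its proper ancestors. Some leaves other than the root are declared *terminal*. The root has depth 0.

A *$k$-blocking* is a set $B$ of non-root nodes containing at most $k$ nodes of each owner. A node is *open* if neither it nor any of its ancestors belongs to $B$. A $k$-blocking that leaves no terminal open is a *$k$-cut*.

**Lemma 3.1.** *Given an owned tree $T$ and $m\ge2|T|$, one can construct in time polynomial in $m$ a path of $m$ chores and at most $2m$ agents, with sets $A_i\neq V$, such that:*

1. *for every $k\ge1$, an acceptable $k$-valid allocation exists if and only if $T$ has a $k$-cut;*
2. *if terminals have depth at most $d$ and all other nodes have depth at most $d-1$, then the frequency is at most $d$.*

*Proof.* Traverse $T$ depth-first, recording a node whenever the walk is at it. The $2|T|-1$ recorded visits, in this order, are the first chores. The remaining chores follow them.

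For a non-root node $v$, let $I(v)$ be the interval from its first visit to its last. It consists of all visits to $v$ and its descendants. Each owner becomes an agent who accepts the union of the intervals of her nodes. In addition, each chore that is not a visit to a terminal gets a *private* agent, who accepts only this chore. No agent accepts all chores.

The two chores adjacent to $I(v)$ are visits to the parent of $v$. The owner of $v$ does not accept them, because she owns no proper ancestor of $v$. Hence her runs are exactly the intervals of her nodes.

The private agents cover everything except the visits to terminals. The visit to a terminal $t$ lies in $I(v)$ exactly when $v$ is $t$ or an ancestor of $t$. So the first claim follows from Lemma 2.1. For the second, a visit to a node of depth $\delta$ is accepted by $\delta$ owners, and by one further agent if the node is not terminal. ∎

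**Example 3.2.** Take the complete $(k+1)$-ary tree of depth $k+1$. Give each set of siblings its own owner and make all leaves terminal. Under a $k$-blocking every open inner node has an open child, so there is no $k$-cut.

Nevertheless, $\mathcal P$ is non-empty: give weight $1/(k+1)$ to every $I(v)$ and weight 1 to every private run. We may take $m=(k+1)^{O(k)}$. Thus the condition $\mathcal P\ne\emptyset$ alone cannot guarantee $o(\log m/\log\log m)$ pieces.

To obtain hardness we need trees that have a 1-cut in one case and no $k$-cut in the other. We build them from Label Cover.

An instance of Label Cover consists of a bipartite multigraph with sides $X,Y$, edge set $F$ and no isolated vertices, an alphabet $[R]$, and a relation $C_e\subseteq[R]^2$ for each edge. A labeling $\sigma:X\cup Y\to[R]$ *satisfies* $e=(x,y)$ if $(\sigma(x),\sigma(y))\in C_e$. The *value* of the instance is the largest fraction of edges satisfied by one labeling.

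We use the following standard consequence of the PCP theorem (Arora and Safra, 1998; Arora et al., 1998) and parallel repetition (Raz, 1998).

**Theorem 3.3.** *Given a 3-CNF formula of length $\nu\ge2$ and an integer $h\ge2$, one can construct in deterministic time $\nu^{O(\log h)}$ a Label Cover instance with $2\le R\le h^{O(1)}$. Its value is 1 if the formula is satisfiable and less than $1/h$ otherwise. The implied constants are absolute.*

Two lists $\Lambda,\Lambda'\subseteq[R]$ are *compatible on $e$* if $(\Lambda\times\Lambda')\cap C_e\neq\emptyset$. Choosing a label independently and uniformly from each non-empty list shows the following.

> **(L)** Suppose the value is less than $1/h$ and every vertex has a list of at most $\ell$ labels, where $\ell\ge1$. Then the fraction of edges whose two lists are compatible is less than $\ell^2/h$.

Let $\Omega$ be the set of labelings that satisfy all edges. We associate with every node $v$ a set $\Omega(v)\subseteq\Omega$. These sets serve only the analysis and are never computed. The *loss* of a non-root node $v$ is $\Omega(\operatorname{parent}(v))\setminus\Omega(v)$. The sets form a *marking* if:

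- the root has the set $\Omega$;
- every terminal has the empty set;
- the nodes of each owner have pairwise disjoint losses.

**Lemma 3.4.** *If $T$ has a marking and $\Omega\ne\emptyset$, then $T$ has a 1-cut.*

*Proof.* Fix $\sigma\in\Omega$ and let $B$ consist of the nodes whose loss contains $\sigma$. Each owner has at most one such node. On the path from the root to a terminal, the first node whose set misses $\sigma$ belongs to $B$. ∎

All our trees grow from the root by steps of one kind. We introduce a new owner and attach all her nodes at once, as children of existing non-terminal nodes. The condition on ancestors then holds automatically.

A *family* is a sequence of non-terminal nodes whose sets are pairwise disjoint. It is *open* if all its nodes are open. To *close* a family, we introduce a new owner and give her one terminal child under each entry. The losses of these terminals are disjoint, so the marking is preserved. The owner cannot block more than $k$ of them, which gives the following.

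> **(C)** If a family of length greater than $k$ has been closed, then no $k$-cut leaves it open.

In both reductions, we show that if the formula is unsatisfiable then every $k$-blocking leaves such a family open.

## 4 Bounded frequency

### 4.1 Easy cases

At frequency $k+1$, selecting the runs of weight at least $1/(k+1)$ in a point of $\mathcal P$ gives $k+1$ pieces. One piece can be saved by avoiding the threshold value, as Brakensiek and Guruswami (2018) do for Boolean promise problems.

**Theorem 4.1.** *Let $k\ge1$. On a path with frequency at most $k+1$, one can in polynomial time either find an acceptable $k$-valid allocation or conclude that no acceptable valid allocation exists. In particular, Gap-CCD$(k,c)$ is polynomial on these instances.*

*Proof.* Put $\theta=1/(k+1)$ and let $I_1,\dots,I_r$ be the runs. Minimize and maximize each coordinate over $\mathcal P$. If $\mathcal P$ is empty, or some coordinate equals $\theta$ throughout $\mathcal P$, then $\mathcal P$ has no integral point and we stop.

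Otherwise we have points $x^1,\dots,x^r\in\mathcal P$ with $x^t_{I_t}\ne\theta$. For $\lambda>0$, the point
$$x(\lambda)=\frac{\sum_{t=1}^r\lambda^tx^t}{\sum_{t=1}^r\lambda^t}$$
belongs to $\mathcal P$. Its coordinate $I$ equals $\theta$ only at roots of the non-zero polynomial $\sum_t(x^t_I-\theta)\lambda^t$. Hence some $\lambda\in[r^2+1]$ gives a point with no coordinate equal to $\theta$.

Select the runs whose weight at this point exceeds $\theta$. Each agent has at most $k$ of them. Each chore lies in at most $k+1$ runs of total weight at least 1. One of these has weight at least $\theta$, hence more than $\theta$. So the selected runs cover $V$, and Lemma 2.1 applies. ∎

### 4.2 Hard cases

We first force a $k$-blocking to reveal a short list of labels. The depth must be at most $k+1$ however large the alphabet is. We achieve this by letting one owner have nodes at different depths, and by repeatedly returning to shallow nodes already known to be open.

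**Lemma 4.2.** *Let $k\ge1$ and $g:\Omega\to[Q]$. One can attach below the root a set of non-terminal nodes of depth at most $k+1$, with new owners and preserving the marking, and designate some of them as outputs, so that:*

1. *each output $w$ has a list $S(w)\subseteq[Q]$ with $|S(w)|\le k$ and $\Omega(w)=g^{-1}(S(w))$;*
2. *every $k$-blocking leaves some output open.*

*The nodes, owners and lists depend only on $k$ and $Q$.*

*Proof.* Every node $v$ of the construction gets a set $S(v)\subseteq[Q]$, and we put $\Omega(v)=g^{-1}(S(v))$. For the root the set is $[Q]$.

A *state* consists of nodes $v_0,\dots,v_k$, not necessarily distinct, and integers $0=p_0\le p_1\le\dots\le p_k\le Q$ such that
$$\operatorname{depth}(v_i)\le i\quad\text{and}\quad|S(v_i)\cap[p_i]|\le i\qquad(0\le i\le k).\tag{1}$$
We write $p_{k+1}=Q$. In the initial state every $v_i$ is the root and $p_0=\dots=p_k=0$.

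To process a state, introduce a new owner with $k+1$ nodes $w_0,\dots,w_k$. The node $w_i$ is a child of $v_i$, and
$$S(w_i)=S(v_i)\setminus\{p_i+1,\dots,p_{i+1}\}.$$
The removed ranges are pairwise disjoint, and hence so are the losses. By (1),
$$\operatorname{depth}(w_i)\le i+1\quad\text{and}\quad|S(w_i)\cap[p_{i+1}]|\le i.\tag{2}$$

If $p_{i+1}=Q$, then $|S(w_i)|\le k$, and we declare $w_i$ an output. Otherwise $i<k$, and $w_i$ gives rise to a *successor* state. For every $j\in\{i+1,\dots,k\}$ with $p_j=p_{i+1}$, the successor has $(w_i,\,p_{i+1}+1)$ in place of $(v_j,p_j)$. All other entries are unchanged.

In the successor the integers are still non-decreasing and at most $Q$. Each replaced entry satisfies (1), because by (2) its depth and its intersection size are both at most $i+1\le j$.

Process all successors recursively. The sum $p_1+\dots+p_k$ strictly increases from a state to a successor and never exceeds $kQ$. So the construction is finite.

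Now fix a $k$-blocking, and call a state open if all its nodes $v_i$ are open. The initial state is open. In an open state, one of the $k+1$ nodes $w_i$ is not blocked and is therefore open. Either it is an output, or its successor state is open. By finiteness we reach an open output. ∎

**Theorem 4.3.** *For all fixed $k\ge1$ and $c\ge1$, Gap-CCD$(k,c)$ is NP-hard on instances of frequency at most $k+2$. This holds for additive disutilities and for binary maximum-based disutilities.*

*Proof.* Apply Theorem 3.3 with $h=(k+1)^4$. For every tuple $z=(z_1,\dots,z_k)\in(X\cup Y)^k$, attach a separate copy of the construction of Lemma 4.2 with
$$g(\sigma)=(\sigma(z_1),\dots,\sigma(z_k)).$$
Here $[R]^k$ is identified with $[Q]$ for $Q=R^k$. For an output $w$, let $S_j(w)\subseteq[R]$ be the set of $j$th coordinates of the tuples in $S(w)$.

We connect these copies as in layered Label Cover (Dinur et al., 2005; Brandts, Wrochna and Živný, 2021). For a sequence of edges $e_1,\dots,e_k$ with $e_j=(x_j,y_j)$, put
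$$z^i=(y_1,\dots,y_i,x_{i+1},\dots,x_k)\qquad(0\le i\le k).$$
Consider any outputs $w_0,\dots,w_k$ of the copies for $z^0,\dots,z^k$ such that
$$S_j(w_i)\text{ and }S_j(w_j)\text{ are not compatible on }e_j\qquad\text{for all }0\le i<j\le k.\tag{3}$$
For $i<j$, the $j$th coordinate of $z^i$ is $x_j$ and that of $z^j$ is $y_j$. A labeling in $\Omega(w_i)\cap\Omega(w_j)$ would therefore violate $e_j$, which is impossible. So $(w_0,\dots,w_k)$ is a family. We close all such families, for all sequences of edges.

Since $k$ and $R$ are constants, this takes polynomial time. Terminals have depth at most $k+2$ and all other nodes have depth at most $k+1$.

Assume first that the formula is satisfiable. Then the tree has a 1-cut by Lemma 3.4.

Now assume that the formula is unsatisfiable and that there is a $k$-cut. For every tuple $z$ choose an open output $w(z)$ of its copy. By (C), for every sequence of edges the outputs $w(z^0),\dots,w(z^k)$ violate (3) for some pair $i<j$. Hence one fixed pair $i<j$ is violated for at least a fraction $(k+1)^{-2}$ of the sequences. By averaging, we can fix all edges other than $e_j$ so that this pair is violated for at least a fraction $(k+1)^{-2}$ of the choices of $e_j$.

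With these edges fixed, $z^i$ depends only on $x_j$ and $z^j$ depends only on $y_j$. Thus $S_j(w(z^i))$ defines a list for each vertex of $X$, and $S_j(w(z^j))$ defines a list for each vertex of $Y$. These lists have at most $k$ labels and are compatible on at least a fraction $(k+1)^{-2}>k^2/h$ of the edges. This contradicts (L).

Lemmas 3.1 and 2.2 turn the tree into the required instance. ∎

## 5 Unbounded frequency

### 5.1 Easy cases

We need a form of the rounding theorem of Karp et al. (1987). For completeness we include a proof, which follows the argument of Beck and Fiala (1981).

**Lemma 5.1.** *Let finitely many options be partitioned into groups. Each option $o$ has a non-negative rational vector $a_o$ with coordinate sum at most $\beta$, where $\beta>0$. Let rational weights $z_o\ge0$ sum to 1 in every group, and put $b=\sum_oz_oa_o$. In polynomial time one can choose one option from each group so that the chosen vectors sum to at most $b_i+\beta$ in every coordinate $i$.*

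*Proof.* Call coordinate $i$ *unsafe* if $\sum_{o:z_o>0}a_{o,i}>b_i+\beta$. We modify $z$ while preserving its integral entries, its group sums, and the equations $\sum_oz_oa_{o,i}=b_i$ for the unsafe coordinates. The support of $z$ only shrinks, so a safe coordinate stays safe.

Suppose that $z$ has $f>0$ fractional entries, lying in $g$ groups. Then $f>g$, and the numbers $1-z_o$ for these entries sum to $f-g$. Every unsafe coordinate satisfies
$$\sum_{o:\,0<z_o<1}(1-z_o)a_{o,i}>\beta,$$
whereas these expressions, summed over all $i$, give at most $\beta(f-g)$. So fewer than $f-g$ coordinates are unsafe.

There are therefore fewer than $f$ equations to preserve on $f$ fractional variables. We move in a non-zero direction preserving them until another entry reaches 0 or 1. When $z$ is integral, the preserved equations show that no coordinate is unsafe. ∎

**Theorem 5.2.** *On a path, one can in polynomial time either conclude that no acceptable valid allocation exists or find an acceptable $k$-valid allocation with $k=O(\log\mu/\log\log\mu)$, where $\mu=\max\{4,\min\{m,n\}\}$.*

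*Proof.* If $\mathcal P$ is empty, we stop. Otherwise fix $x\in\mathcal P$.

We first shorten the path. Sweep it from the left, cutting it into segments. End the current segment as soon as the runs whose right end lies in it have total weight at least $1/2$, or when the path ends. All runs together have weight at most $n$, so there are $\ell\le\min\{m,2n+1\}$ segments.

The runs containing the first chore of a segment have weight at least 1. Those among them that end before its last chore have weight less than $1/2$. So the runs containing the whole segment have weight at least $1/2$. From now on we treat the segments as points, and identify each run with the interval of segments that it contains entirely. Runs containing no segment are discarded.

Let $\Delta$ be the least integer with $\Delta\ge2$ and $\Delta^\Delta>\ell$. A run has *class* $s\in[\Delta]$ if its length is at least $\Delta^{s-1}$ and less than $\Delta^s$. Assign to every point a class whose runs cover it with weight at least $1/(2\Delta)$. For each $s$, split the points into consecutive blocks of length $\Delta^s$, the last possibly shorter.

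Fix $s$ and one of its blocks, and let $W$ be the set of points of the block assigned to class $s$. On the class-$s$ runs meeting the block, the weights $y_I=\min\{1,2\Delta x_I\}$ form a fractional cover of $W$. The incidence matrix of points and intervals is totally unimodular. Hence $y$ is a convex combination of polynomially many integral covers of $W$, which can be found in polynomial time (Grötschel, Lovász and Schrijver, 1988). Reduce each of these covers to an inclusion-minimal one.

In a minimal cover, at most one run contains the first point of the block, since two such runs have nested intersections with the block. Likewise, at most one contains the last point. The other runs lie inside the block. No point lies in three of them, because among three intervals with a common point one is contained in the union of the other two. Their total length is thus at most $2\Delta^s$, so there are at most $2\Delta$ of them. Each cover therefore has at most $2\Delta+2$ runs.

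Apply Lemma 5.1 with one group for each class and block. The options are the covers just found, and the vector of an option counts its runs of each agent. A run of class $s$ meets at most two blocks of that class, so
$$b_i\le\sum_{I\text{ a run of }i}2\cdot2\Delta x_I\le4\Delta.$$
The chosen options cover the whole path and use at most $6\Delta+2$ runs of each agent. Since $\Delta=O(\log\mu/\log\log\mu)$, Lemma 2.1 finishes the proof. ∎

### 5.2 Hard cases

To approach Theorem 5.2 we need a tree whose size is nearly singly exponential in $k$. The construction of Section 4 is too large for this purpose, so we now build a long open family in stages.

The key point is that the nodes of a family can share owners, since losses below different members are disjoint. An owner serving a family of length $j$ can block only $k/j$ nodes per member on average. Consequently, extracting lists from most of the $j$ members costs no more than extracting a list from a single node. Doing this for both ends of an incompatible edge produces a family that is longer by a constant factor. So $O(\log k)$ stages suffice.

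**Lemma 5.3.** *Let $k\ge2$, let $(b_1,\dots,b_j)$ be a family with $1\le j\le k$, and let $x\in X\cup Y$. There is a number $M_j$ with*
$$\log M_j=O\Big(\Big(k+\frac kj\log k\Big)\log R\Big)$$
*for which the following holds. In time polynomial in $M_j$, one can add at most $M_j$ non-terminal nodes, with new owners and preserving the marking, and specify at most $M_j$ outcomes $(W,\Lambda)$, so that:*

1. *$W$ is a family of length $\lceil3j/4\rceil$;*
2. *$\Lambda\subseteq[R]$, $|\Lambda|\le9k$, and $\sigma(x)\in\Lambda$ whenever $\sigma\in\Omega(w)$ for a node $w$ of $W$;*
3. *every $k$-blocking that leaves $(b_1,\dots,b_j)$ open leaves the family of some outcome open.*

*Proof.* Put $q=\lceil8k/j\rceil$, so that $8k\le jq\le9k$. A *state* is a sequence of pairs $(v_i,S_i)$ for $i\in[j]$, where $v_i$ is a node, $\emptyset\ne S_i\subseteq[R]$, and
$$\Omega(v_i)=\{\sigma\in\Omega(b_i):\sigma(x)\in S_i\}.$$
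Initially $(v_i,S_i)=(b_i,[R])$. Index $i$ is *active* if $|S_i|>q$. Let $a$ be the number of active indices.

If $a\le j/4$, the state is *final*. Choose $\lceil3j/4\rceil$ inactive indices. Their nodes form a family $W$, and the union $\Lambda$ of their sets $S_i$ has at most $jq\le9k$ elements. The pair $(W,\Lambda)$ is the outcome of this state, and it has the first two properties.

If $a>j/4$, introduce one new owner. For each active $i$, partition $S_i$ into $q$ parts $S_i^1,\dots,S_i^q$ whose sizes differ by at most one. Every part has at least $\lfloor|S_i|/q\rfloor\ge|S_i|/(2q)$ elements. For each $r\in[q]$, give the owner a child $w_i^r$ of $v_i$ with
$$\Omega(w_i^r)=\{\sigma\in\Omega(b_i):\sigma(x)\in S_i\setminus S_i^r\}.$$
The loss of this child is $\{\sigma\in\Omega(b_i):\sigma(x)\in S_i^r\}$. These losses are disjoint for different $i$ because the $b_i$ form a family. They are disjoint for equal $i$ and different $r$ because the parts are disjoint.

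The state has one successor for each $r\in[q]$ and each set $J$ of at least $a/2$ active indices. The successor replaces $(v_i,S_i)$ by $(w_i^r,S_i\setminus S_i^r)$ for all $i\in J$ and keeps the other pairs. Process all successors recursively.

We next bound the size. A replacement multiplies $|S_i|$ by at most $1-1/(2q)$ and leaves $S_i$ non-empty. So along a chain of successors each index is replaced at most $2q\ln R$ times. Every step replaces more than $j/8$ indices, so a chain has at most $16q\ln R$ steps. A state has at most $q2^j$ successors and creates at most $9k$ nodes. We may therefore take
$$M_j=18k\,(q2^j)^{16q\ln R}.$$
Since $q\le9k/j$, its logarithm is as claimed.

Finally, fix a $k$-blocking and suppose that all nodes $v_i$ of a non-final state are open. At most $k$ nodes of this state's new owner are blocked. So for some $r$, the number of blocked nodes among the $w_i^r$ is at most
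$$k/q\le j/8<a/2.$$
Let $J$ be the set of active indices for which $w_i^r$ is not blocked. Then $(r,J)$ defines a successor whose nodes are all open. Starting from the initial state and repeating this argument, we reach a final state whose nodes are all open. ∎

**Lemma 5.4.** *Given a 3-CNF formula of length $\nu\ge2$ and an integer $k\ge2$, one can construct in deterministic time*
$$2^{O((k+\log\nu)\log^2k)}$$
*an owned tree that has a 1-cut if the formula is satisfiable and has no $k$-cut otherwise.*

*Proof.* Apply Theorem 3.3 with $h=81k^2$. Then $\log R=O(\log k)$ and $\log|F|=O(\log k\log\nu)$. Define
$$j_0=1,\qquad j_{s+1}=2\lceil3j_s/4\rceil,$$
and let $t$ be the first index with $j_t>k$. Since $j_{s+1}\ge3j_s/2$, we have $t=O(\log k)$ and $\sum_s1/j_s\le3$. Also $j_t\le2k$.

We construct families of *stages* $0,\dots,t$, those of stage $s$ having length $j_s$. The only family of stage 0 consists of the root.

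For each family of a stage $s<t$, apply Lemma 5.3 separately for every vertex of $X\cup Y$. Then consider every edge $e=(x,y)$, every outcome $(W,\Lambda)$ obtained from this family for $x$, and every outcome $(W',\Lambda')$ obtained from it for $y$. If $\Lambda$ and $\Lambda'$ are not compatible on $e$, declare the concatenation of $W$ and $W'$ a family of stage $s+1$. It is indeed a family: $W$ and $W'$ are families, and a labeling common to a node of $W$ and a node of $W'$ would violate $e$.

At the end, close all families of stage $t$. The resulting tree $T$ has a marking. If the formula is satisfiable, $T$ has a 1-cut by Lemma 3.4.

Suppose that the formula is unsatisfiable, and fix a $k$-blocking. The family of stage 0 is open. Given an open family of stage $s<t$, Lemma 5.3 provides for every vertex an outcome whose family is open and whose list has at most $9k$ labels. By (L), these lists are compatible on a fraction of the edges smaller than $(9k)^2/h=1$. Any remaining edge yields an open family of stage $s+1$. By induction some family of stage $t$ is open, so by (C) the blocking is not a $k$-cut.

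It remains to count. Let $f_s$ be the number of families of stage $s$. Then $f_{s+1}\le f_s|F|M_{j_s}^2$. Stage $s<t$ adds at most $2|F|M_{j_s}f_s$ nodes, and closing adds at most $2kf_t$. Hence
$$|T|\le1+(2t+2k)\prod_{s<t}|F|M_{j_s}^2.$$
The logarithm of the product is
$$O\Big(t\log|F|+\log R\sum_{s<t}\Big(k+\frac{k\log k}{j_s}\Big)\Big)=O\big((\log\nu+k)\log^2k\big).$$
The construction takes time polynomial in this bound on $|T|$, in addition to the time required by Theorem 3.3. ∎

**Theorem 5.5.** *There is a constant $\gamma>0$ with the following property. Fix $c\ge1$, and for $m\ge4$ let*
$$k(m)=\left\lceil\frac{\gamma\log m}{(\log\log m)^2}\right\rceil.$$
*Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(\nu^{O((\log\log\nu)^2)})$, Gap-CCD$(k(m),c)$ has no polynomial-time algorithm. This holds for additive disutilities and for binary maximum-based disutilities.*

*Proof.* Given a formula of length $\nu\ge4$, apply Lemma 5.4 with $k=\lceil\log\nu\rceil$. There is an absolute integer constant $K\ge2$ such that
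$$m=2^{Kk\lceil\log k\rceil^2}$$
is at least $2|T|$. Lemmas 3.1 and 2.2 give an instance with exactly $m$ chores and $O(m)$ agents. It has a valid zero allocation if the formula is satisfiable. Otherwise none of its $k$-valid allocations is $c$-proportional, $c$-envy-free or $c$-equitable.

We have $\log\log m\ge\log(2k)\ge\lceil\log k\rceil$, and so $\log m/(\log\log m)^2\le Kk$. For $\gamma=1/K$ this gives $k(m)\le k$. A polynomial algorithm for Gap-CCD$(k(m),c)$ would therefore decide satisfiability in time $m^{O(1)}=\nu^{O((\log\log\nu)^2)}$. ∎

## 6 Conclusion and open problems

We have shown that no constant number of pieces removes the NP-hardness of chore division on a path. For zero allocations with bounded frequency, we determined exactly how many pieces an efficient algorithm needs, assuming P ≠ NP. Without a bound on the frequency, the number is $(\log m)^{1-o(1)}$, both for zero allocations and for maximum-based proportionality, unless NP has quasi-polynomial algorithms.

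The first open problem is the remaining factor of $\log\log m$ between Theorems 5.2 and 5.5. By Example 3.2, a better algorithm would have to use more than the feasibility of $\mathcal P$. We also do not know whether a nearly logarithmic lower bound follows from P ≠ NP alone.

Maximum-based equitability can be decided in polynomial time when the number of pieces is unrestricted (Bouveret, Cechlárová and Lesca, 2018). Our lower bounds apply to it, but our algorithms do not when the common disutility is positive. How many pieces are needed in that case?

Finally, Lemma 2.1 has no direct analogue on trees, where two overlapping subtrees cannot always be made disjoint without splitting one of them into many pieces. It would be interesting to find the corresponding thresholds for trees.

## References

- D. Adjiashvili, A. Baggio and R. Zenklusen (2017). Firefighting on trees beyond integrality gaps. *SODA*. arXiv:1601.00271.
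- E. M. Arkin, A. Banik, P. Carmi, G. Citovsky, M. J. Katz, J. S. B. Mitchell and M. Simakov (2018). Selecting and covering colored points. *Discrete Applied Mathematics* 250.
- S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM* 45.
- S. Arora and S. Safra (1998). Probabilistic checking of proofs: a new characterization of NP. *Journal of the ACM* 45.
- P. Austrin, V. Guruswami and J. Håstad (2017). $(2+\varepsilon)$-Sat is NP-hard. *SIAM Journal on Computing* 46.
- J. Beck and T. Fiala (1981). "Integer-making" theorems. *Discrete Applied Mathematics* 3.
- S. Bouveret, K. Cechlárová, E. Elkind, A. Igarashi and D. Peters (2017). Fair division of a graph. *IJCAI*. arXiv:1705.10239.
- S. Bouveret, K. Cechlárová and J. Lesca (2018). Chore division on a graph. arXiv:1812.01856.
- J. Brakensiek and V. Guruswami (2018). Promise constraint satisfaction: structure theory and a symmetric Boolean dichotomy. *SODA*.
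- A. Brandts, M. Wrochna and S. Živný (2021). The complexity of promise SAT on non-Boolean domains. arXiv:1911.09065.
- J. Chuzhoy and J. Naor (2006). New hardness results for congestion minimization and machine scheduling. *Journal of the ACM* 53.
- A. Deligkas, E. Eiben, R. Ganian, T. Hamm and S. Ordyniak (2021). The parameterized complexity of connected fair division. *IJCAI*.
- I. Dinur, V. Guruswami, S. Khot and O. Regev (2005). A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing* 34.
- M. Grötschel, L. Lovász and A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- R. M. Karp, F. T. Leighton, R. L. Rivest, C. D. Thompson, U. V. Vazirani and V. V. Vazirani (1987). Global wire routing in two-dimensional arrays. *Algorithmica* 2.
- Y. Kawase, B. Roy and M. A. Sanpui (2026). PPAD-completeness of contiguous envy-free cake cutting with additive valuations. arXiv:2610.19690.
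- J. Madathil (2023). Fair division of a graph into compact bundles. arXiv:2305.06864.
- R. Raz (1998). A parallel repetition theorem. *SIAM Journal on Computing* 27.
- E. Segal-Halevi (2021). Fair multi-cake cutting. *Discrete Applied Mathematics* 291.
- A. Sun and B. Li (2026). Connected EF1 allocations exist in discrete chore cutting. arXiv:2609.32545.
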